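\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Cost Sharing under Private Valuation and Connection Control:\\
Short Proofs and Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nodes of a weighted graph share the cost of being connected to a source,
and each of them may lie about its valuation and withhold its edges. Zhang,
Zhang, Gu and Zhao showed that a truthful and feasible mechanism cannot be both
efficient and budget balanced, and proposed one mechanism for each goal. We give
a short, self-contained proof of the impossibility and of both existence
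statements. Truthfulness of the efficient mechanism reduces to one inequality,
and truthfulness of the budget balanced one to a comparison of two runs. Each
mechanism needs a small correction, since as printed the first is not truthful
and the second can charge twice for an edge. The second also lacks the symmetry
and ranking properties claimed for it. We obtain these two, together with budget
balance and all the other properties, from a classical spanning tree mechanism.
\end{abstract}

\section{Introduction}

A group of agents wants a service from a source. The agents are the nodes of a
graph, each edge has a cost, and the edges that are built must be paid for. In
the model of Zhang, Zhang, Gu and Zhao~\cite{ZZGZ}, an agent has two ways to
manipulate the outcome. It can misstate what the service is worth to it, and it
can cut edges at its own location, which others may need. A mechanism is truthful
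if neither helps, alone or in combination. It is feasible if nobody pays more
than its bid.

The main result of~\cite{ZZGZ} is that truthfulness and feasibility are
compatible with efficiency, and with budget balance, but not with both. The
positive statements come with five further properties. They are argued for a
Critical Value Based Mechanism (CVM) and a Repeated Selection Mechanism (RSM).
Each truthfulness proof has one case analysis for bids and another for edges.
For CVM the second analysis compares the Steiner costs of four node sets. The
difficulty is that the cost of a set without $i$ still depends on the report of
$i$, because its Steiner tree may pass through $i$.

We remove this difficulty by optimizing over the edges to be built. A tree that
avoids $i$ is unaffected by anything $i$ reports, and a tree through $i$ can
serve $i$ at no extra cost. For CVM this gives a closed formula for a node's
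utility, from which truthfulness and ranking are read off. We also treat cutting
an edge as raising its cost to infinity. One argument per mechanism then covers
false bids, cut edges and utility monotonicity together.

Some statements in~\cite{ZZGZ} about the two particular mechanisms are false as
printed, so we cannot prove them verbatim.
\begin{itemize}
\item CVM is described there as charging critical values, but the displayed
payment formula computes something else and can be manipulated
(Example~\ref{ex:cvm}). We prove all the claimed properties for the mechanism
that does charge critical values.
\item RSM can charge twice for one edge (Example~\ref{ex:bb}). We restore budget
balance by making built edges free. Our truthfulness proof fixes a tie-breaking
rule and holds with or without this correction.
\item RSM violates symmetry and ranking however ties are broken
(Example~\ref{ex:sym}). So that the existence statement loses nothing, we verify
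the full list of properties for a known spanning tree mechanism.
\end{itemize}
A side claim about upper bounds on welfare is corrected in
Section~\ref{sec:imp}. We use no result of~\cite{ZZGZ}.

\section{Related Work}

Cost sharing with private valuations is well understood when agents cannot cut
edges. The standard efficient solution is the marginal cost
mechanism~\cite{MS,FPS}, a member of the VCG family~\cite{Vi,Cl,Gr}. CVM with
critical values is this mechanism for Steiner costs, and our proof is the VCG
argument with payments truncated at zero. Feigenbaum, Krishnamurthy, Sami and
Shenker~\cite{FKSS} showed for multicast that efficiency and budget balance
conflict even approximately. Section~\ref{sec:imp} is this known free-rider
argument, applied to an instance from~\cite[Proposition~4.8]{ZZGZ} with one edge
removed.

On the budget balanced side, RSM is close to the egalitarian mechanisms of
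Bleischwitz, Monien and Schoppmann~\cite{BMS}, which build on Dutta and
Ray~\cite{DR} and are acyclic in the sense of~\cite{MRS}. The averaging step in
Lemma~\ref{lem:prices} is the usual one for such procedures. The observation that
a waiting node on the chosen tree is itself selected comes from the proof
of~\cite[Theorem~6.2]{ZZGZ}.

The mechanism of Section~\ref{sec:fsm} is not ours. It is Moulin's
mechanism~\cite{Mo,MS} with the spanning tree shares of Kent and
Skorin-Kapov~\cite{KS} and Jain and Vazirani~\cite{JV}. These shares are known as
the folk solution. For their monotonicity, ranking and integral form,
see~\cite{BV,BM}. We reprove what we need and check that cutting edges does not
help.

Withheld edges have also been studied in auctions. Li, Hao, Zhao and
Zhou~\cite{LHZZ} extended VCG to that setting. Li, Hao and Zhao~\cite{LHZ}
characterized truthful single-item auctions through payments that are monotone
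in the reported edges. We need no such characterization. Related papers by the
authors of~\cite{ZZGZ} treat public budgets~\cite{ZB} and private edge
costs~\cite{ZD}. We know of no later proof of the result considered here.

\section{The Model}

Let $V$ be a finite set of nodes and $s\notin V$ the source. An undirected graph
on $V\cup\{s\}$ has nonnegative edge costs. Node $i\in V$ has a private valuation
$v_i\ge0$. It reports a bid $b_i\ge0$ and a subset of its edges, and an edge is
available if neither end withholds it. The reports determine an \emph{instance}
$I=(c,b)$, where $c_{ij}$ is the cost of the edge $ij$ if it is available and
$\infty$ otherwise. From now on ``edge'' means available edge, and $c(T)$ is the
total cost of the edges of $T$.

\begin{definition}
A \emph{mechanism} maps the reports to a set $g\subseteq V$ of selected nodes, a
set $f$ of edges connecting them to $s$, and payments $x_i$, with $x_i=0$ for
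$i\notin g$. The \emph{utility} $u_i$ is $v_i-x_i$ if $i\in g$ and $0$ otherwise.
\end{definition}

Let $C(S)$ be the least cost of a tree containing $S\cup\{s\}$, or $\infty$ if
there is none. The \emph{social welfare} of $S\subseteq V$ is
$SW(S)=\sum_{i\in S}b_i-C(S)$.

\begin{definition}
A mechanism is \textbf{efficient} if $g$ always maximizes $SW$. It is
\textbf{budget balanced} if always $\sum_i x_i=c(f)$.
\end{definition}

\begin{definition}\label{def:seven}
The \emph{seven basic properties} are the following. Each must hold whatever the
other nodes report.
\begin{itemize}
\item \textbf{Feasibility:} $x_i\le b_i$.
\item \textbf{Positiveness:} $x_i\ge0$.
\item \textbf{Truthfulness:} bidding $v_i$ and offering all its edges maximizes
$u_i$.
\item \textbf{Individual rationality:} $u_i\ge0$ if $b_i=v_i$.
\item \textbf{Utility monotonicity:} if $b_i=v_i$, raising the cost of an edge at
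$i$ does not raise $u_i$.
\item \textbf{Ranking:} $u_i\ge u_j$ if $b_i=v_i=v_j=b_j$ and $c_{ik}\le c_{jk}$
for all $k\ne i,j$, including $k=s$.
\item \textbf{Symmetry:} $u_i=u_j$ if, in addition, $c_{ik}=c_{jk}$ for all these
$k$.
\end{itemize}
\end{definition}

The condition $b_i=v_i$ in utility monotonicity is implicit in~\cite{ZZGZ}, whose
proofs use it. A node that overbids can gain from being priced out.

\begin{theorem}[Main theorem]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(a)] No truthful and feasible mechanism is both efficient and budget
balanced.
\item[(b)] Some efficient mechanism has the seven basic properties.
\item[(c)] Some budget balanced mechanism has the seven basic properties and
selects all nodes whenever the reported graph is connected and every bid is at
least its largest edge cost.
\end{enumerate}
\end{theorem}

We added the last clause to rule out the mechanism that selects nobody. The three
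parts follow from Proposition~\ref{prop:imp}, Theorem~\ref{thm:cvm} and
Theorem~\ref{thm:fsm}. Section~\ref{sec:rsm} is independent of these and treats
RSM itself.

The list of properties can be shortened. Feasibility implies individual
rationality, and ranking applied twice gives symmetry. Next, let $I$ be an
instance with $b_i=v_i$. A \emph{deviation} of $i$ is an instance $I'$ obtained
from $I$ by changing $b_i$ arbitrarily and raising the costs of any edges at $i$,
possibly to $\infty$. Primes refer to $I'$. Truthfulness and utility monotonicity
are both special cases of
\begin{equation}
u_i(I')\le u_i(I)\qquad\text{for every such $I$ and every deviation $I'$ of $i$.}
\tag{D}\label{D}
\end{equation}
It therefore suffices to check feasibility, positiveness, \eqref{D} and ranking.

\section{Impossibility Results}\label{sec:imp}

\begin{proposition}\label{prop:imp}
Suppose that a truthful and feasible mechanism selects a set of positive welfare
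whenever one exists. Then on some instance $C(g)=c(f)=1$ and $\sum_i x_i\le0$.
\end{proposition}

\begin{proof}
Take the path $s,i,j$ with $c_{si}=1$, $c_{ij}=0$ and $v_i=v_j=1$. If one node
bids $1$ and the other bids $\varepsilon\in(0,1]$, then $\{i,j\}$ is the only set
of positive welfare, so it is selected. Thus both nodes are selected when they
are truthful, and either can remain selected while paying at most $\varepsilon$.
By truthfulness, each truthful payment is at most $\varepsilon$ for every
$\varepsilon>0$.
\end{proof}

This proves Theorem~\ref{thm:main}(a). It also shows that a truthful and feasible
mechanism cannot guarantee both a positive fraction of the optimal welfare and a
positive fraction of the cost, which covers the inapproximability statements
of~\cite[Propositions~4.6 and~4.8]{ZZGZ}. The former proposition further asserts
that no truthful, feasible and budget balanced mechanism always has welfare
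\emph{at most} $\beta$ times the optimum, where $0<\beta<1$. The mechanism that
selects nobody refutes that assertion.

\section{Critical Value Based Mechanism}

In this section every tree contains $s$, and $s$ alone counts as a tree. Define
\[
w(T)=\sum_{k\in V\cap T}b_k-c(T),\qquad
W=\max_T w(T),\qquad
W_{-i}=\max_{T\not\ni i}w(T).
\]

\begin{framed}
\noindent\textbf{Critical Value Based Mechanism (CVM)}

\noindent\textbf{Input:} an instance $(c,b)$.
\begin{enumerate}
\item Choose any tree $T^*$ with $w(T^*)=W$. Let $g=V\cap T^*$ and let $f$ be the
edge set of $T^*$.
\item Charge each $i\in g$ the amount $x_i=\max\{0,\;b_i-(W-W_{-i})\}$.
\end{enumerate}
\noindent\textbf{Output:} $g$, $f$ and $x$.
\end{framed}

If $i\in g$ changes its bid to $z$, the best tree through $i$ has weight
$W-b_i+z$, while the best tree avoiding $i$ has weight $W_{-i}$. So $i$ is
selected for $z>x_i$ and rejected for $z<x_i$. Hence $x_i$ is the critical value
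as~\cite{ZZGZ} defines it in words. Equation~(1) of that paper charges instead
\begin{equation}\label{eq:printed}
\max_{S\subseteq g\setminus\{i\}}SW(S)-\bigl(SW(g)-b_i\bigr).
\end{equation}
The correction is to let $S$ range over all subsets of $V\setminus\{i\}$. The
maximum is then $\max\{W_{-i},W-b_i\}$, and \eqref{eq:printed} becomes $x_i$.

\begin{example}\label{ex:cvm}
Take the $4$-cycle $s,i,k,j$ with all costs $4$, and let $v_i=1$, $v_j=2$,
$v_k=9$. Under truthful reports the unique optimal set is $\{j,k\}$, with welfare
$3$, so $u_i=0$. If $i$ bids $3$, the unique optimal set is $\{i,k\}$, with
welfare $4$. Since $SW(\{k\})=1$, formula~\eqref{eq:printed} charges $i$ the
amount $1-(4-3)=0$, and the lie is profitable. The critical value is
$3-(4-3)=2$, which makes it unprofitable.
\end{example}

\subsection{Properties of CVM}

\begin{theorem}\label{thm:cvm}
CVM, as defined above, is efficient and has the seven basic properties.
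\end{theorem}

\begin{proof}
If $T$ is a cheapest tree containing $S$, then $SW(S)\le w(T)\le W\le SW(g)$,
because bids are nonnegative. This is efficiency. Since $W\ge W_{-i}$, we have
$0\le x_i\le b_i$. If $b_i=v_i$, then
\begin{equation}\label{eq:u}
u_i=\min\{v_i,\;W-W_{-i}\}.
\end{equation}
For $i\in g$ this restates the payment rule, and for $i\notin g$ both sides are
zero.

\emph{Property \eqref{D}.} A deviation of $i$ leaves $W_{-i}$ unchanged. If the
tree $T'$ chosen in $I'$ avoids $i$, then $u_i(I')=0\le u_i(I)$. Otherwise
$w'(T')-b_i'+v_i\le w(T')\le W$, and so
\[
u_i(I')=\min\{v_i,\;w'(T')-b_i'+v_i-W_{-i}\}\le\min\{v_i,\;W-W_{-i}\}=u_i(I).
\]

\emph{Ranking.} In a tree that avoids $i$, replace $j$ by $i$ if $j$ occurs. The
resulting tree avoids $j$ and has at least the same weight $w$. Hence
$W_{-j}\ge W_{-i}$, and \eqref{eq:u} gives $u_i\ge u_j$.
\end{proof}

\section{Repeated Selection Mechanism}\label{sec:rsm}

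RSM repeatedly connects the group with the lowest affordable cost per member. Its
state consists of a set $N$ of waiting nodes and a set $R$ of nodes already
connected to $s$. An \emph{offer} is a pair $(S,T)$, where
$\emptyset\ne S\subseteq N$ and $T$ is a set of edges that connects every node of
$S$ to $R$. Its \emph{price} is $c(T)/|S|$. It is \emph{affordable} if every
member of $S$ bids at least this price.

We order offers by increasing price. Ties, which~\cite{ZZGZ} leaves open, go to
the larger $|S|$, then to the smaller $|T|$, and then follow a fixed order of the
pairs that does not depend on the instance.

\begin{framed}
\noindent\textbf{Repeated Selection Mechanism (RSM)}

\noindent\textbf{Input:} an instance $(c,b)$.

\noindent Start with $N=V$ and $R=\{s\}$. While an affordable offer exists:
\begin{enumerate}
\item Take the first affordable offer $(S,T)$, and let $p$ be its price. Select
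$S$, build $T$, and charge $p$ to each member of $S$.
\item Remove from $N$ the members of $S$ and all nodes that bid less than $p$.
\item Add to $R$ every node that $T$ connects to $R$.
\end{enumerate}
\noindent\textbf{Output:} the selected nodes $g$, the built edges $f$ and the
charges $x$.
\end{framed}

The \emph{printed version} in~\cite{ZZGZ} merges only the selected nodes with the
source, that is, Step~3 adds only $S$ to $R$. It also constrains the prices to be
nondecreasing, which is redundant by Lemma~\ref{lem:prices}.

\begin{example}\label{ex:bb}
Take a star with center $k$ and costs $c_{ks}=c_{ki}=1$, $c_{kj}=3$. Let $b_k=0$
and $b_i=b_j=4$. First $i$ is selected at price $2$. The printed version then
charges $j$ the price $4$, so it collects $6$ for edges that cost $5$. With our
Step~3, $j$ pays $3$.
\end{example}

\begin{example}\label{ex:sym}
To the cycle of Example~\ref{ex:cvm} attach a node $\ell$ with $c_{k\ell}=0$, and
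let all valuations and bids be $9$. The lowest price is $8/3$, attained only by
the sets $\{i,k,\ell\}$ and $\{j,k,\ell\}$. Whichever is taken, the remaining
node then pays $4$. As $i$ and $j$ are symmetric, both versions violate symmetry
and ranking, however ties are broken.
\end{example}

\subsection{Properties of RSM}

\begin{lemma}\label{lem:prices}
In both versions, the prices of the offers taken never decrease.
\end{lemma}

\begin{proof}
Suppose that $(S_1,T_1)$ at price $p$ is followed by $(S_2,T_2)$ at a lower
price. Then $(S_1\cup S_2,T_1\cup T_2)$ was an offer at the earlier stage, with
price below $p$. It was affordable, since the members of $S_1$ paid $p$ and those
of $S_2$ survived Step~2. This contradicts the choice of $(S_1,T_1)$.
\end{proof}

\begin{theorem}\label{thm:rsm}
With the above tie-breaking rule, both versions of RSM satisfy feasibility,
positiveness, truthfulness, individual rationality and utility monotonicity. With
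our Step~3, RSM is also budget balanced.
\end{theorem}

\begin{proof}
Affordable offers give $0\le x_i\le b_i$. In an offer $(S,T)$ that is taken, no
edge of $T$ is superfluous. So every edge of $T$ has an end outside $R$, and $T$
connects both its ends to $R$. Our Step~3 puts both ends into $R$, so no edge is
built twice. Each stage collects $c(T)$, and budget balance follows.

\emph{Property \eqref{D}.} Since $u_i(I)\ge0$, we may assume that $i$ is selected
in $I'$ at a price $q<v_i$. Also $q\le b_i'$. Suppose that the runs on $I$ and
$I'$ are in the same state with $i\in N$, as they are at the start. By
Lemma~\ref{lem:prices}, the run on $I'$ now takes an offer $O'$ of price at most
$q$. In $I$ this offer is no more expensive, so it is affordable there too. Hence
the run on $I$ takes an offer $O=(S,T)$ of price $p\le q$. If $i\in S$, we are
done.

If $i\notin S$, then $T$ has no edge at $i$, since otherwise $(S\cup\{i\},T)$
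would be an affordable offer preceding $O$. So in $I'$ the offer $O$ is still
affordable at price $p$, while $O'$ is no cheaper than in $I$. As $O'$ does not
precede $O$ in $I$, it does not precede $O$ in $I'$, and therefore $O'=O$. Both
bids of $i$ are at least $p$, so the two runs move to the same state, again with
$i\in N$. Since $N$ shrinks at every stage, the case $i\in S$ must eventually
occur.
\end{proof}

\section{Folk Share Mechanism}\label{sec:fsm}

We now obtain budget balance together with all seven properties. For
$S\subseteq V$ and $t\ge0$, let $G_t(S)$ be the graph on $S\cup\{s\}$ formed by
the edges of cost at most $t$. For $i\in S$, let $K$ be the component of $i$ in
$G_t(S)$, and put
\[
h_i(S,t)=\begin{cases}0&\text{if }s\in K,\\ 1/|K|&\text{otherwise,}\end{cases}
\qquad\qquad
\xi_i(S)=\int_0^\infty h_i(S,t)\,dt\in[0,\infty].
\]
Adding nodes or lowering costs can only enlarge $K$. Therefore
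\begin{equation}
\text{$\xi_i(S)$ does not increase when $S$ grows or costs fall.}
\tag{M}\label{M}
\end{equation}
Call $S$ \emph{viable} if $\xi_i(S)\le b_i$ for all $i\in S$. The empty set is
viable, and by \eqref{M} so is any union of viable sets. A viable set has finite
shares, so together with $s$ it induces a connected graph.

\begin{framed}
\noindent\textbf{Folk Share Mechanism (FSM)}

\noindent\textbf{Input:} an instance $(c,b)$.
\begin{enumerate}
\item Let $g$ be the union of all viable sets.
\item Let $f$ be a minimum spanning tree of the graph induced by $g\cup\{s\}$,
built by Kruskal's algorithm.
\item Charge each $i\in g$ the amount $x_i=\xi_i(g)$.
\end{enumerate}
\noindent\textbf{Output:} $g$, $f$ and $x$.
\end{framed}

\begin{example}
In Example~\ref{ex:sym}, FSM selects all nodes. It charges $4$ to each of $i,j$
and $2$ to each of $k,\ell$. In Example~\ref{ex:bb} it selects nobody: unlike
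RSM, it never routes through an unselected node.
\end{example}

\subsection{Properties of FSM}

\begin{theorem}\label{thm:fsm}
FSM is budget balanced and has the seven basic properties. It selects all nodes
if the reported graph is connected and every bid is at least its largest edge
cost.
\end{theorem}

\begin{proof}
Since $g$ is viable, $0\le x_i\le b_i$. In a connected graph, $h_i(V,t)$ is at
most $1$ and vanishes once $t$ reaches the largest edge cost. This gives the last
claim.

\emph{Budget balance.} The sum $\sum_{i\in g}h_i(g,t)$ is the number of
components of $G_t(g)$ minus one. The edges of $f$ of cost at most $t$ form a
forest with the same components, so this sum is the number of edges of $f$ of
cost above $t$. Integrating over $t$ gives $\sum_i x_i=c(f)$.

\emph{Property \eqref{D}.} We may assume that $i\in g'$ and $\xi_i'(g')<v_i$. By
\eqref{M}, $g'$ is viable in $I$. Hence $g'\subseteq g$, and \eqref{M} gives
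$\xi_i(g)\le\xi_i'(g')$.

\emph{Ranking.} We may assume that $j\in g$. Put $S=g\cup\{i\}$. If $j$ is
isolated in $G_t(S)$, then $h_j(S,t)=1$. Otherwise $j$ has a neighbor, which is
$i$ or is adjacent to $i$, so $i$ and $j$ share a component. In both cases
$h_i(S,t)\le h_j(S,t)$. Thus $\xi_i(S)\le\xi_j(S)\le\xi_j(g)\le b_j=b_i$.
Together with \eqref{M}, this shows that $S$ is viable. So $S=g$ and
$x_i\le x_j$.
\end{proof}

\section{Conclusions}

The trade-off stated in~\cite{ZZGZ} holds with all seven basic properties on each
side. The efficient side rests on formula~\eqref{eq:u} and the budget balanced
side on the monotonicity~\eqref{M}. RSM, once corrected, keeps all its claimed
properties except symmetry and ranking, and it can use unselected nodes as
relays. We leave open whether a budget balanced mechanism with all seven
properties can serve every reachable node that bids high enough, whatever the
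others bid.

\begin{thebibliography}{99}\small

\bibitem{BV} G. Berganti\~nos and J. Vidal-Puga. A fair rule in minimum cost
spanning tree problems. \emph{J. Economic Theory} 137 (2007).

\bibitem{BMS} Y. Bleischwitz, B. Monien and F. Schoppmann. To be or not to be
(served). \emph{WINE} 2007.

\bibitem{BM} A. Bogomolnaia and H. Moulin. Sharing a minimal cost spanning tree:
beyond the folk solution. \emph{Games and Economic Behavior} 69 (2010).

\bibitem{Cl} E. Clarke. Multipart pricing of public goods. \emph{Public Choice}
11 (1971).

\bibitem{DR} B. Dutta and D. Ray. A concept of egalitarianism under participation
constraints. \emph{Econometrica} 57 (1989).

\bibitem{FKSS} J. Feigenbaum, A. Krishnamurthy, R. Sami and S. Shenker. Hardness
results for multicast cost sharing. \emph{Theoretical Computer Science} 304
(2003).

\bibitem{FPS} J. Feigenbaum, C. Papadimitriou and S. Shenker. Sharing the cost of
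multicast transmissions. \emph{J. Computer and System Sciences} 63 (2001).

\bibitem{Gr} T. Groves. Incentives in teams. \emph{Econometrica} 41 (1973).

\bibitem{JV} K. Jain and V. Vazirani. Applications of approximation algorithms to
cooperative games. \emph{STOC} 2001.

\bibitem{KS} K. Kent and D. Skorin-Kapov. Population monotonic cost allocations
on MSTs. \emph{Operational Research Proceedings KOI} 1996.

\bibitem{LHZ} B. Li, D. Hao and D. Zhao. Incentive-compatible diffusion auctions.
arXiv:2001.06975, 2020.

\bibitem{LHZZ} B. Li, D. Hao, D. Zhao and T. Zhou. Mechanism design in social
networks. arXiv:1702.03627, 2017.

\bibitem{MRS} A. Mehta, T. Roughgarden and M. Sundararajan. Beyond Moulin
mechanisms. \emph{Games and Economic Behavior} 67 (2009).

\bibitem{Mo} H. Moulin. Incremental cost sharing: characterization by coalition
strategy-proofness. \emph{Social Choice and Welfare} 16 (1999).

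\bibitem{MS} H. Moulin and S. Shenker. Strategyproof sharing of submodular costs:
budget balance versus efficiency. \emph{Economic Theory} 18 (2001).

\bibitem{Vi} W. Vickrey. Counterspeculation, auctions, and competitive sealed
tenders. \emph{J. Finance} 16 (1961).

\bibitem{ZZGZ} T. Zhang, J. Zhang, S. Gu and D. Zhao. Cost sharing under private
valuation and connection control. arXiv:2303.03083, 2023.

\bibitem{ZB} T. Zhang, D. Zhao, J. Zhang and S. Gu. Connection incentives in cost
sharing mechanisms with budgets. arXiv:2311.08911, 2023.

\bibitem{ZD} T. Zhang, D. Zhao, J. Zhang and S. Gu. Cost sharing under private
costs and connection control on directed acyclic graphs. arXiv:2311.08903, 2023.

\end{thebibliography}

\end{document}
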